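# An Efficient Approximation Scheme for Maximizing the Area Covered by Connected Unit Disks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maximum area connected subset problem we must select at most $k$ of $n$ given unit disks in the plane so that their union is connected and has the largest possible area. Huang, Mari, Mathieu, Mitchell and Mustafa gave a $\frac12$-approximation, and an $n^{O(1/\varepsilon)}$-time approximation scheme that may place $\varepsilon k$ extra disks anywhere in the plane. They asked whether the problem has a PTAS without extra disks.

We give a deterministic $(1-\varepsilon)$-approximation that selects at most $k$ disks, all from the input, and runs in time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$. Thus the extra disks are unnecessary, and the exponent of $n$ need not depend on $\varepsilon$. We also show that there is no fully polynomial-time approximation scheme unless P = NP.

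## 1 Introduction

Suppose that $k$ routers of equal range are to be installed at some of $n$ candidate sites. They must form a connected network and should serve as large an area as possible. This is the *Maximum Area Connected Subset* problem (MACS), a geometric case of maximizing a monotone submodular function over the connected $k$-vertex subsets of a graph.

Huang, Mari, Mathieu, Mitchell and Mustafa [14] proved that MACS is NP-hard and has a $\frac12$-approximation. Their main theorem achieves the ratio $1-\varepsilon$ in time $n^{O(1/\varepsilon)}$ with resource augmentation: up to $\varepsilon k$ additional disks may be placed at positions that are not candidate sites. These disks are laid along the cuts of a guillotine subdivision [22]. They can be replaced by input disks when distances in the intersection graph are within a constant factor of Euclidean distances. In general, however, two sites can be close in the plane and very far apart in the graph. Whether MACS has a PTAS or is APX-hard was left open in [14].

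**Our Contributions.** We prove that MACS has a deterministic *efficient* PTAS, with running time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$ (Theorem 3). It uses no augmentation, respects the budget $k$, and applies to every input. The core is an algorithm whose additive error against any solution is a small fraction of the number of disks in that solution (Theorem 2). The constants in the running time are large, and we have not tried to optimize them.

A variant of the reduction in [14] shows that the dependence on $1/\varepsilon$ cannot be polynomial unless P = NP (Theorem 1).

| | ratio | extra disks | inputs | time |
|---|---|---|---|---|
| [14, Theorem 2] | $1/2$ | none | all | $O(n^3)$ |
| [14, Theorem 3] | $1-\varepsilon$ | $\varepsilon k$ | all | $n^{O(1/\varepsilon)}$ |
| [14, Theorem 4] | $1-\varepsilon$ | none | well-distributed | polynomial for fixed $\varepsilon$ |
| **Theorem 3** | $1-\varepsilon$ | none | all | $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$ |

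*Figure 1: Approximation algorithms for MACS.*

**Related work.** We know of no earlier ratio above $\frac12$ for unrestricted MACS. The router problem comes from Kuo, Lin and Tsai [19]. In general graphs, Khuller, Purohit and Sarpatwar [17] approximate budgeted connected domination within a constant factor, and Inamdar et al. [15] give parameterized approximations for connected coverage. Without the connectivity constraint, geometric maximum coverage has approximation schemes [7], including an efficient one for the volume covered by fat convex objects [3].

Two connectivity problems on unit disk graphs have recently been settled. Kisfaludi-Bak and Marx [18] gave an efficient PTAS for Steiner tree, and [23] gave a PTAS for minimum-weight connected dominating set. In both problems the vertices to be served are prescribed, whereas in MACS they must be chosen.

In that respect MACS is closest to $k$-MST in planar graphs. For that problem Cohen-Addad [8] gave a quasi-polynomial scheme, and Le [20] recently gave a randomized PTAS by embedding planar graphs into treewidth $O(\log n/\varepsilon)$. Le's scheme has an exponent that depends on $\varepsilon$, and it concerns planar metrics and vertex counts rather than disk graphs and overlapping areas. Like these works and the Euclidean schemes [2, 22], we cut a solution recursively and pay to reconnect the pieces.

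Our proof uses two published theorems, on plane hop spanners [4, 6] and on sparse covers [5]. It also borrows several standard ideas:

- fundamental-cycle separators [21], and alternating between balancing size and balancing boundary [10];
- the Dreyfus–Wagner recursion [9];
- color coding [1], with hashing modulo primes [11];
- the argument of Riesz's rising sun lemma.

The way we charge the failure of a piece to be straight to the total length is inspired by Jones's traveling salesman theorem [16].

## 2 Formal definitions and summary of results

The input is a set $X$ of $n$ points with rational coordinates and an integer $1\le k\le n$. We identify a point with the closed unit disk centered at it. The graph $G$ joins two points of $X$ when their Euclidean distance is at most 2. A set $S\subseteq X$ is *connected* if $G[S]$ is connected, and $\mathcal A(S)$ is the area of the union of its disks.

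**Definition 1.** A set $S\subseteq X$ is *feasible* if it is connected and $|S|\le k$. MACS asks for a feasible set of maximum area. This area is denoted by $\mathbf{OPT}$.

Components of $G$ can be treated separately, so we assume that $G$ is connected and that $n\ge4$. Running times suppress a fixed polynomial in the bit length of the input. Logarithms are binary.

**Theorem 1 (Hardness).** *Unless P = NP, MACS has no $(1-\varepsilon)$-approximation running in time polynomial in the input size and $1/\varepsilon$.*

**Theorem 2 (Additive approximation).** *Given $\eta\in(0,1)$, a deterministic algorithm computes in time $2^{\mathrm{poly}(1/\eta)}n^{O(1)}$ a feasible set $F$ such that $\mathcal A(F)\ge\mathcal A(S)-\eta|S|$ for every feasible set $S$.*

**Theorem 3 (Efficient PTAS).** *Given $\varepsilon\in(0,1)$, a deterministic algorithm computes in time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$ a connected set $F\subseteq X$ with $|F|\le k$ and $\mathcal A(F)\ge(1-\varepsilon)\mathbf{OPT}$.*

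We will use the following elementary fact twice. Let $\mathcal A_t(S)$ be the area of the union of the disks of radius $t$ centered at $S$.

**Lemma 1.** *If $0<t\le t'$, then $\mathcal A_{t'}(S)\le(t'/t)^2\mathcal A_t(S)$.*

*Proof.* Shrink each Voronoi cell of $S$ towards its site by the factor $t/t'$. The cell is convex, so its part within distance $t'$ of the site is mapped into its part within distance $t$. □

## 3 Proof of Theorem 1: no fully polynomial scheme

We adapt the reduction of [14, Section 3] so that the coordinates are rational and the gap is explicit. In Rectilinear Steiner Tree we are given $\tau\ge2$ terminals in $\{0,\dots,g-1\}^2$ and an integer $\ell$. The question is whether a rectilinear tree of length at most $\ell$ connects the terminals. This is NP-hard with $g$ polynomially bounded [12], and an optimal tree can be taken in the integer grid [13]. We may assume $\ell<g^2$.

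Put $a=10g^2$ and scale the grid on $[0,g]^2$ by $3a/2$. Place *line disks* at spacing $3/2$ along all grid lines. They induce the grid with every edge subdivided into $a$ edges, a triangle-free graph with $g^2$ independent cycles. Two adjacent line disks overlap in area $\lambda>0.45$.

For each scaled terminal $p$, add a group of $b=1+a^2/4$ *bonus disks*, centered at $p+(3,2)$ and at $p+(3+2i,4+2j)$ for $0\le i,j<a/2$. The interior of a bonus disk meets no other disk. Each group is connected, and its only outside neighbor is the line disk $p+(3,0)$. Set $k_0=a\ell+1+2\tau$ and $k=k_0+\tau b$.

A set $S$ containing $E$ adjacent pairs of line disks has area $\pi|S|-\lambda E$. If $S$ is feasible and has $B$ bonus disks, then its line disks, if any, are connected. Hence $E\ge|S|-B-1$, and
$$\mathcal A(S)\le(\pi-\lambda)k+\lambda(B+1).$$

Suppose that a Steiner tree of length at most $\ell$ exists. Extend it to a connected set of exactly $k_0$ line disks containing every $p+(3,0)$, and add all bonus disks. Then $E\le k_0-1+g^2$, so
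$$\mathbf{OPT}\ge(\pi-\lambda)k+\lambda(\tau b+1-g^2).$$
Every feasible set of area at least $\mathbf{OPT}-\lambda$ therefore has $B\ge\tau b-g^2-1$.

Conversely, suppose that a feasible set has $B\ge\tau b-g^2-1$. It meets every group, so it contains every $p+(3,0)$, and it has at most $k_0+g^2+1$ line disks. Adding at most $2\tau$ line disks gives a connected set that contains all terminals and has at most $a\ell+2+5g^2\le a(\ell+1)$ line disks. This yields a Steiner tree of length at most $\ell$.

A $(1-\frac1{10k})$-approximation loses at most $\pi/10<\lambda$. Counting its bonus disks thus decides the instance. □

## 4 Proof of Theorem 2: the additive scheme

### 4.1 Overview of the method

The algorithm builds connected sets by gluing smaller ones at shared vertices. Each partial solution is required to contain at most five prescribed vertices. To prevent double counting, it is credited only with the area in its own *territory*. The proof has three parts.

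- We define a family of only $2^{\mathrm{poly}(1/\eta)}n^{O(1)}$ territories, independent of the solution (Section 4.3).
- We show that a large connected set can be split into at most ten balanced parts that share a vertex and have disjoint territories (Section 4.4). The loss is governed by how far the set is from a shortest path.
- We show that these losses telescope over the recursion (Section 4.5). Moreover, a territory depends in effect only on the last few splits, which makes dynamic programming possible (Section 4.6).

Throughout, $O(\cdot)$ hides absolute constants. We fix
$$L=\left\lceil\max\{C/\eta^2,\ (\log\log n)^2\}\right\rceil,$$
where $C$ is a sufficiently large absolute constant. In particular, $L$ is large compared with all hidden constants. Note that
$$2^{L^{O(1)}}\le2^{\mathrm{poly}(1/\eta)}\cdot O(n).\tag{1}$$

### 4.2 Review of plane spanners and sparse covers

**Fact A** (Biniaz [4, Theorem 4]). *One can compute in polynomial time a planar spanning subgraph $P$ of $G$ in which the ends of every edge of $G$ are joined by a path of at most $\kappa=341$ edges.*

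The theorem is stated for points in general position. This can be arranged without changing $G$, by shrinking $X$ slightly and then perturbing it. The perturbed points are used only to compute $P$.

Let $d$ be the unweighted shortest-path metric of $P$. Unless we say "Euclidean", distances and diameters refer to $d$. The *ball* $N(v,t)$ is $\{u\in X:d(u,v)\le t\}$. Connectivity still refers to $G$, so a connected set of $j$ vertices has diameter at most $\kappa(j-1)$.

For nonempty $A\subseteq X$, let $\mathrm{con}(A)$ be the least number of vertices of $X$ whose addition makes $A$ connected. Since $P\subseteq G$,
$$\mathrm{con}(A\cup A')\le\mathrm{con}(A)+\mathrm{con}(A')+d(A,A').$$

**Fact B** (Busch, LaFortune and Tirthapura [5]). *There is an absolute constant $c_0\ge1$ with the following property. Given a planar graph and $t\ge1$, one can deterministically compute in polynomial time a family of vertex sets, called clusters, such that every ball of radius $t$ lies in a cluster, every cluster has diameter at most $c_0t$, and every vertex lies in at most $c_0$ clusters.*

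We put $\beta=4c_0$.

### 4.3 Defining territories

**Values.** A *client* is a point of $\frac1L\mathbb Z^2$ covered by some input disk. For each client, fix one such disk as its *home*. If $v$ covers a client, then the home of that client lies in $N(v,\kappa)$. For $S,Y\subseteq X$, define
$$\mathrm{val}(S,Y)=L^{-2}\cdot\#\{\text{clients covered by }S\text{ whose home is in }Y\},$$
and let $\mathrm{val}(S)=\mathrm{val}(S,X)$. This is subadditive in $S$ and additive in $Y$.

Considering the squares of side $1/L$ centered at the clients gives $\mathcal A_{1-1/L}(S)\le\mathrm{val}(S)\le\mathcal A_{1+1/L}(S)$. By Lemma 1,
$$(1-1/L)^2\mathcal A(S)\le\mathrm{val}(S)\le(1+1/L)^2\mathcal A(S).\tag{2}$$

**Masks.** Put $q=\lceil L^9\log^4n\rceil$. For $0\le i\le\lceil\log n\rceil$, apply Fact B to $P$ with $t=2^{i+1}$, and number the resulting clusters by distinct integers between $1$ and $c_0n$. For each such $i$, each $p$ among the first $\lceil c_0q\log(c_0n)\rceil+1$ primes, and each residue $j$ modulo $p$, form the set
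$$\{v\in X:\ N(v,2^i)\text{ lies in a level-}i\text{ cluster whose number is }\equiv j\pmod p\}.$$
These sets, together with $X$, are the *basic sets*. There are only $(L\log n)^{O(1)}\le2^{O(L)}$ of them.

**Lemma 2.** *Let $t\ge1$ and $c\in X$. Let $U\subseteq X$ consist of at most $q$ vertices, each at distance at least $\beta t$ from $c$. Then some basic set contains $N(c,t)$ and is disjoint from $N(u,t)$ for all $u\in U$.*

*Proof.* If $U$ is empty, take $X$. Otherwise $t\le n$, and we choose $i$ with $t\le2^i<2t$. Some level-$i$ cluster contains $N(c,2^{i+1})$. Let $j$ be its number. Its diameter is less than $\beta t$, so it misses $U$.

At most $c_0q$ level-$i$ clusters meet $U$. For each of them, the difference between its number and $j$ has at most $\log(c_0n)$ prime factors. Hence some listed prime $p$ divides none of these differences. The basic set for $(i,p,j)$ contains $N(c,t)$. If it contained a vertex of $N(u,t)$, then $u$ would lie in a cluster with number congruent to $j$, which is impossible. □

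A *mask* is a set defined by a Boolean formula with at most $L^{14}$ occurrences of basic sets. There are $2^{L^{O(1)}}$ masks.

**Regions.** Fix a breadth-first search tree of $P$. Its paths to the root, called *root paths*, are shortest paths for $d$. Triangulate $P$ with dummy edges, which do not affect $d$. The duals of the non-tree edges form a spanning tree $\Theta$ on the faces, of maximum degree 3.

Assign each vertex to one incident face. For a subtree $R$ of $\Theta$, let $X(R)$ be the set of vertices assigned to its faces. The Jordan curve theorem, applied to a fundamental cycle, gives the following property.

> (∗) Let $e$ be the edge of $\Theta$ dual to $xy$. If $u$ and $v$ are assigned to different components of $\Theta-e$, then every $u$–$v$ path in $P$ meets the root path of $x$ or of $y$.

A *region* is a possibly empty subtree of $\Theta$ with at most four edges of $\Theta$ leaving it. There are $O(n^4)$ regions.

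**Definition 2.** A *territory* is a set $X(R)\cap Z_1\cap\dots\cap Z_j$, where $R$ is a region, the $Z_i$ are masks, and $j\le L$.

The territories can be listed in time $2^{L^{O(1)}}n^{O(1)}$.

### 4.4 A key structural lemma

**Definition 3.** Let $V$ be connected and $r\ge\kappa$. An *$r$-web* of $V$ is a finite family of nonempty subsets of $X$, each of diameter at most $r$, whose union contains $V$ and whose intersection graph is connected. Its *length* is the sum of the diameters of its members. The *excess* $e_r(V)$ is the minimum length of an $r$-web minus $\operatorname{diam}V$.

The triangle inequality gives $e_r(V)\ge0$. The edges of a spanning tree of $G[V]$ form an $r$-web of length at most $\kappa|V|$. (For a singleton, take $\{V\}$.)

For a connected set $V$ of size $m>L^9$, define
$$\theta=\frac1{\log^2m},\qquad r=\frac{\theta^2m}{L^8},\qquad M=e_r(V)+\theta m,\qquad\Delta=\frac ML.$$
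Since $L$ is large,
$$\kappa\le r\le\frac r\theta\le\frac M{L^8},\qquad\Delta\le\frac{(\kappa+1)m}L,\qquad\log\frac mr=O(\sqrt L).\tag{3}$$

**Lemma 3 (Splitting).** *Let $V$ be connected with $|V|>L^9$, let $W\subseteq V$ be nonempty, and let $R$ be a region. There are a vertex $z\in V$, a set $V^\dagger\subseteq V$, a partition of $V$ into at most ten nonempty parts $V_i$, masks $Z_i$, and regions $R_i\subseteq R$ such that:*

1. *$|W\cap V_i|\le\max\{3,|W|/2\}$ for each $i$;*
2. *$\mathrm{con}(V_i\cup\{z\})=O(\Delta)$ for each $i$, and $\mathrm{val}(V^\dagger)=O(\Delta)$;*
3. *the sets $X(R_i)\cap Z_i$ are pairwise disjoint;*
4. *if $v\in V_i\setminus V^\dagger$, then $N(v,r)\subseteq Z_i$ and $N(v,\kappa)\cap X(R)\subseteq X(R_i)$.*

*Proof.* Let $D=\operatorname{diam}V$, and fix a shortest $r$-web of $V$. Define a measure $\mu$ on $X$ as follows. For each member $Q$ of the web, put mass $\operatorname{diam}Q$ at one point of $Q$. In addition, put mass $\theta$ at each vertex of $V$. Then $\mu(X)=D+M\le(\kappa+1)m$.

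Below, $g$ always denotes a 1-Lipschitz function on $(X,d)$. We write $\mu(x<g<y)$ for the measure of the set where $x<g<y$.

**Claim 1.** *(a) If $g$ takes on $V$ a value at most $x$ and a value at least $y$, then $\mu(x<g<y)\ge y-x-2r$.*

*(b) Let $U\subseteq V$ and $t\ge8r$. If the vertices within distance $t/2$ of $U$ have measure at most $A$, then $U$ is covered by at most $1+4A/t$ balls of radius $t$ centered in $U$. In particular, $q$ balls of radius $8r$ always suffice.*

*Proof.* (a) Assume $y-x>2r$. The intervals $[\min_Qg,\max_Qg]$, for $Q$ in the web, have a connected union, so they cover $[x,y]$. Each has length at most $\operatorname{diam}Q\le r$. Those meeting $(x+r,y-r)$ lie inside $(x,y)$ and have total length at least $y-x-2r$.

(b) Take a maximal subset of $U$ with pairwise distances greater than $t$. Suppose it has at least two points. The open balls of radius $t/2$ around them are disjoint, and by (a) each has measure at least $t/2-2r\ge t/4$. For the last assertion use $A=(\kappa+1)m$. □

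For $K\ge1$, call a pair $(g,\rho)$ *$K$-light* if $\mu(\rho<g\le\rho+t)\le Kt$ for all $t>0$. A threshold $\sigma$ defines a *cut* of $V$ into the sides $g>\sigma$ and $g\le\sigma$. Its *seam* and its *margin* are
$$V\cap\{|g-\sigma|\le\kappa\}\qquad\text{and}\qquad V\cap\{\sigma-\kappa\le g\le\sigma+16\beta r\}.$$
The margin contains the seam. An edge of $G[V]$ between the two sides has both ends in the seam.

**Claim 2.** *If $(g,\rho)$ is $K$-light, there is $\sigma\in[\rho+40r,\rho+60r]$ with the following properties.*

*(a) The seam has $O(K/\theta)$ vertices. The margin has $O(Kr/\theta)$ vertices and is covered by $O(K)$ balls of radius $8r$.*

*(b) There is a union $Y$ of $O(K\sqrt L)$ basic sets such that, for each $v\in V$ outside the margin, $N(v,r)\subseteq Y$ if $g(v)>\sigma$ and $N(v,r)\cap Y=\emptyset$ otherwise.*

*Proof.* (a) For every allowed $\sigma$, the slab $\rho<g\le\rho+100\beta r$ contains all vertices within distance $4r$ of the margin. The slab has measure $O(Kr)$, so it contains $O(Kr/\theta)$ vertices of $V$. Claim 1(b) gives the covering bound. For uniformly random $\sigma$, each vertex lies in the seam with probability $O(1/r)$. So some $\sigma$ has a seam of size $O(K/\theta)$.

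(b) If $V\cap\{g\le\sigma\}$ is empty, take $Y=X$. Otherwise cover it by at most $q$ balls of radius $8r$ centered in it, and let $U$ be the set of centers. For $t=8r\cdot2^i$ with $i\ge0$, consider the layer
$$V\cap\{\sigma+2\beta t<g\le\sigma+4\beta t\}.$$
The layers cover $V\cap\{g>\sigma+16\beta r\}$. Since $g-\sigma\le\kappa m$ on $V$, only $O(\sqrt L)$ layers are nonempty, by (3).

By lightness and Claim 1(b), a layer is covered by $O(K)$ balls $N(c,t)$ centered in it. Each such $c$ is at distance more than $2\beta t$ from $U$. Lemma 2 gives a basic set that contains $N(c,2t)$ and misses $N(u,2t)$ for all $u\in U$. Since $2t\ge t+r\ge9r$, the union of all these basic sets is the required $Y$. □

**Step 1: removing two arms.** Choose $a,b\in V$ with $d(a,b)=D$, and let $f=d(a,\cdot)$. Let $y$ be a median of $f$ on $W$, attained at a vertex of $W$. Among the closed intervals containing $y$, let $I=[y_-,y_+]$ maximize $\mu(f\in I)-1.1|I|$. The maximum exists because $\mu$ has finite support.

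By maximality, both $(f,y_+)$ and $(-f,-y_-)$ are $1.1$-light, and $\mu(f\in I)\ge1.1|I|$. Claim 1(a) gives $\mu(f<y_-)\ge y_--2r$ and $\mu(f>y_+)\ge D-y_+-2r$. Subtracting these from $\mu(X)=D+M$ gives $\mu(f\in I)\le M+|I|+4r$. Hence $\mu(f\in I)\le11(M+4r)$, and by lightness
$$\mu(y_--t\le f\le y_++t)=O(M+t)\qquad(t\ge0).\tag{4}$$

For each of the two light pairs $(g,\rho)$, proceed as follows. If $g$ reaches the value $\rho+100r$ on $V$, take the cut given by Claim 2 and call $V\cap\{g>\sigma\}$ an *arm*. Otherwise make no cut.

Each arm contains at most half of $W$, and no edge of $G$ joins two different arms. Let $V_0$ be $V$ minus the arms. It is nonempty, and $y_--100r\le f\le y_++100r$ on $V_0$.

**Claim 3.** *The seam of an arm has diameter at most $170r$, and $\mathrm{con}(A)=O(\Delta)$ for each arm $A$.*

*Proof.* Let $(g,\rho)$ be the pair defining the arm. Then $V$ has a vertex with $g\le\rho$ and a vertex with $g\ge\rho+100r$. The slab $\rho<g\le\rho+100r$ has measure at most $110r$.

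In the intersection graph of the web, take a shortest path from a member containing a point with $g\le\rho+2r$ to a member containing a point with $g\ge\rho+98r$. By minimality, all members on this path lie in $\{\rho+r<g<\rho+99r\}$. The sum of their diameters is at least $96r$. It is also at most $110r$, because their mass lies in the slab. So their union $H$ has $\mu(H)\ge96r$ and $\operatorname{diam}H\le110r$.

For a seam vertex $v$, the open ball of radius $30r$ around $v$ lies in the slab, and it has measure at least $28r$ by Claim 1(a). Since $96+28>110$, this ball meets $H$. The diameter bound follows.

Every component of $G[A]$ contains one of the $O(1/\theta)$ seam vertices. Hence $\mathrm{con}(A)=O(r/\theta)=O(\Delta)$. □

**Step 2: cutting the rest into atoms.** Put $\delta=M/L^2$ and $s=M/L^7$. By (3), $s\ge Lr$. By (4) and Claim 1(b), $V_0$ is covered by $O(L^2)$ balls $N(c_i,\delta)$ with $c_i\in V_0$. Also by (4), there is $K=O(L^2)$, $K\ge1$, with $\mu(N(c_i,3\delta))\le K\delta$ for all $i$.

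Let $g_i=-d(c_i,\cdot)$. Choose $\rho_i\ge-3\delta$ to maximize $\mu(-3\delta<g_i\le\rho_i)-K\rho_i$. Then $(g_i,\rho_i)$ is $K$-light, and comparison with the choice $-3\delta$ shows $\rho_i\le-2\delta$. Take $\sigma_i$ from Claim 2 and put $H_i=\{g_i>\sigma_i\}$. Since $60r<\delta$,
$$N(c_i,\delta)\subseteq H_i\subseteq N(c_i,3\delta).$$
The nonempty sets $(V_0\cap H_i)\setminus\bigcup_{j<i}H_j$ are the *chunks*. They partition $V_0$ and have diameter at most $6\delta$.

The *$t$-components* of a set are the components of the graph joining its vertices at distance at most $t$. The $s$-components of the chunks are the *atoms*.

Let $V^\ddagger$ be the union of the margins of all cuts made in Steps 1 and 2. Call the vertices of $V\setminus V^\ddagger$ *live*. By Claim 2(a):

- the seams have $O(L^4/\theta)$ vertices in total;
- $|V^\ddagger|=O(L^4r/\theta)=O(\Delta)$;
- $V^\ddagger$ is covered by $O(L^4)$ balls of radius $8r$.

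**Claim 4.** *There are $O(L^6)$ atoms. Summing over the atoms $A$, we have $\sum\mathrm{con}(A)=O(\Delta)$ and $\sum\operatorname{diam}A=O(M)$.*

*Proof.* Call the $16r$-components of the chunks *fragments*. Each $G$-component of a chunk lies in a fragment, and each fragment lies in an atom.

Since $V$ is connected, a $G$-component of a chunk either equals $V$ or contains a seam vertex. So there are $O(L^4/\theta)$ such components in total. Two vertices of a chunk in the same ball of radius $8r$ lie in the same fragment. So each chunk has $O(L^4)$ fragments, and there are $O(L^6)$ fragments in total. Connecting first each fragment and then each atom costs
$$16r\cdot O(L^4/\theta)+s\cdot O(L^6)=O(\Delta).$$

By (4) and Claim 1(b), $V_0$ is covered by $O(M/r)$ balls of radius $8r$. Two live vertices in different chunks lie on opposite sides of some cut, so they are more than $16r$ apart. Thus each of these balls contains live vertices of at most one chunk. Treat $V^\ddagger$ separately, splitting each of its $O(L^4)$ balls among the $O(L^2)$ chunks. This partitions $V_0$ into $O(M/r+L^6)$ sets of diameter at most $16r$, each inside one chunk and hence inside one fragment.

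A fragment made of $j$ of these sets has diameter at most $32rj$. So the diameters of the fragments sum to $O(M+rL^6)=O(M)$. Passing from fragments to atoms adds at most $s$ per fragment, which is $O(M)$ in total. □

Say that $Z\subseteq X$ *represents* $A\subseteq V$ if, for every live $v$, we have $N(v,r)\subseteq Z$ when $v\in A$ and $N(v,r)\cap Z=\emptyset$ when $v\notin A$. Representation is preserved by unions, intersections and complements.

**Claim 5.** *Every union of atoms and arms is represented by a formula with $O(L^{13})$ basic sets.*

*Proof.* By Claim 2(b), each arm and each chunk is represented by a formula with $O(L^5)$ basic sets.

Let $A$ be an atom of a chunk $U$, and put $t=s/(2\beta)\ge8r$. By (4) and Claim 1(b), $A$ is covered by $O(L^7)$ balls of radius $t$ centered in $A$. Cover $U\setminus A$ by at most $q$ balls of radius $8r$ centered in $U\setminus A$. Centers of the two kinds are more than $s=2\beta t$ apart.

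Apply Lemma 2 with radius $2t$ to each center in $A$. The union of the resulting $O(L^7)$ basic sets contains $N(v,r)$ for $v\in A$ and misses $N(v,r)$ for $v\in U\setminus A$. Its intersection with the representative of $U$ represents $A$. Finally, there are $O(L^6)$ atoms. □

**Step 3: choosing the common vertex.** Join two atoms if their distance is at most $170r$. This graph is connected. Indeed, a path in $G[V]$ that leaves $V_0$ and returns does so at two vertices of the same arm's seam, and Claim 3 applies. Take a spanning tree of this graph, and attach each arm as a leaf to an atom adjacent to it in $G$.

Root the tree at an atom. Repeatedly move to a child whose subtree contains more than half of $W$, as long as one exists. This walk never enters an arm, so it stops at an atom $A_0$. Choose any $z\in A_0$.

For each component of the tree minus $A_0$, call the union of its sets a *branch*. Each branch contains at most half of $W$ and has a vertex within distance $6\delta+170r\le7\delta$ of $z$.

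A branch is *long* if it contains an arm or has diameter greater than $\Delta$. By Claim 4, the diameters of the branches without arms sum to $O(M+rL^6)=O(M)$. So there are $O(L)$ long branches.

Merge the long branches into at most three *groups*, each containing at most half of $W$. To do so, while four or more sets remain, merge the two with the fewest vertices of $W$. By Claims 3 and 4, every group $A$ satisfies
$$\mathrm{con}(A\cup\{z\})\le O(\Delta)+170r\cdot O(L^6)+7\delta\cdot O(L)=O(\Delta).$$

The *core* $V_c$ is the union of $A_0$ and the branches that are not long. It has diameter $O(\Delta)$, and the same count gives $\mathrm{con}(V_c)=O(\Delta)$.

By Claim 5, the groups and the core have representatives. Subtracting from each representative the earlier ones makes them pairwise disjoint. They still represent the same sets, and they are masks. Each group becomes a part $V_i$, with its mask and with $R_i=R$.

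**Step 4: splitting the core.** Let $V_c^+\supseteq V_c$ be connected with $|V_c^+\setminus V_c|=O(\Delta)$. Its diameter is $O(\Delta)$. Choose two weighted centroids $\nu_1,\nu_2$ of $\Theta$:

- each component of $\Theta-\nu_1$ is assigned at most half of $W\cap V_c$;
- each component of $\Theta-\nu_2$ contains the inner ends of at most two of the edges leaving $R$.

Delete the edges of $\Theta$ incident with $\nu_1$ or $\nu_2$. This leaves at most seven subtrees $\Theta_i$. The remaining parts are the nonempty sets $V_i=V_c\cap X(\Theta_i)$. Each receives the mask of the core and $R_i=R\cap\Theta_i$.

If $\Theta_i$ is $\{\nu_1\}$ or $\{\nu_2\}$, it is assigned at most three vertices and has at most three leaving edges. Any other $\Theta_i$ is assigned at most half of $W\cap V_c$, has at most two leaving edges, and contains the inner ends of at most two edges leaving $R$. Hence each $R_i$ is a region, and properties 1 and 3 hold.

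Consider the $O(1)$ root paths that (∗) associates with the deleted edges. They are shortest paths, so on each of them the vertices within distance $\kappa$ of $V_c^+$ lie in a subpath of length $O(\Delta)$. Let $\Pi$ be the union of the minimal such subpaths, and let $V_*$ be the set of vertices of $V_c^+$ within distance $\kappa$ of $\Pi$. By (∗),
$$v\in(V_c^+\cap X(\Theta_i))\setminus V_*\quad\Longrightarrow\quad N(v,\kappa)\subseteq X(\Theta_i).\tag{5}$$

The set $V_*$ lies in $O(\Delta)$ Euclidean disks of radius $2\kappa$. Therefore $\mathrm{val}(V_*)=O(\Delta)$, and $V_*$ is a union of $O(\Delta)$ cliques of $G$. Put $V^\dagger=V^\ddagger\cup(V_*\cap V)$. Then $\mathrm{val}(V^\dagger)=O(\Delta)$, and property 4 follows from (5) and the definition of representation.

It remains to bound $\mathrm{con}(V_i\cup\{z\})$ for a part of the core. If $V_c^+\subseteq X(\Theta_i)$, the set $V_c^+$ gives the bound. Otherwise, by (5), every $G$-component of $V_c^+\cap X(\Theta_i)$ meets $V_*$, so there are $O(\Delta)$ components. Add to $V_i$:

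- the vertices of $(V_c^+\setminus V_c)\cap X(\Theta_i)$, and those of $\Pi$;
- a path of length at most $\kappa$ from each component to $\Pi$;
- a path of length $O(\Delta)$ from $z$ to each of the $O(1)$ subpaths forming $\Pi$.

The result is connected and uses $O(\Delta)$ additional vertices. This proves property 2 and completes the proof of Lemma 3. □

### 4.5 Applying the lemma recursively

Fix a feasible set $S$. For the analysis only, we construct a rooted tree. Each node $u$ has a connected set $V_u$, a nonempty set of *terminals* $T_u\subseteq V_u$, a region $R_u$, and a mask $Z_u$. The root has the set $S$, one arbitrary terminal, the region $\Theta$, and the mask $X$.

If $|V_u|\le L^9$, then $u$ is a leaf. Otherwise apply Lemma 3 to $V_u$ and $R_u$, with $W=V_u$ at even depths and $W=T_u$ at odd depths. Write $r_u,e_u,\Delta_u,V_u^\dagger$ for the resulting scale, excess, error and discarded set.

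Each part $V_i$ gives a child. Its set is a smallest connected superset of $V_i\cup\{z\}$, its terminals are $(T_u\cap V_i)\cup\{z\}$, and its region and mask are $R_i$ and $Z_i$.

By induction, a node has at most four terminals at even depth and at most five at odd depth. By (3), a child has at most $|V_u|/100$ vertices beyond its part. So sizes are multiplied by at most $0.51$ and $1.01$ in alternate steps. Consequently,
$$|V_u|\le2(3/4)^j|V_w|\quad\text{if $u$ is $j$ levels below $w$.}\tag{6}$$
In particular, the height is at most $3\log n$.

Let $J$ be the least integer with $6\kappa(3/4)^J\le1/(L^8\log^4n)$. Then $J=O(\sqrt L)$, so $J\le L$. By (6),
$$3\kappa|V_u|\le r_w\quad\text{if $u$ is at least $J$ levels below $w$.}\tag{7}$$

Let $\omega_u$ be the sum of $|V_\ell|$ over the leaves $\ell$ in the subtree of $u$. The children of a node cover its set, so $\omega_u\ge|V_u|$.

**Lemma 4.** *For every node $u$, the sum of $\Delta_w$ over the internal nodes $w$ of its subtree is $O(\omega_u/\sqrt L)$. Moreover, $\omega_u\le(1+O(1/\sqrt L))|V_u|\le2|V_u|$.*

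*Proof.* Define families $\mathcal F_j(w)$, with repetitions allowed. Let $\mathcal F_0(w)=\{V_w\}$. For $j\ge1$ and an internal node $w$, let $\mathcal F_j(w)$ be the union of the families $\mathcal F_{j-1}$ of its children. For $j\ge1$ and a leaf $w$, let it consist of the edges of a fixed spanning tree of $G[V_w]$, or of $V_w$ itself if this is a singleton.

Let $\Phi_j(w)$ be the sum of the diameters in $\mathcal F_j(w)$. Then $\Phi_j(w)\le\kappa\omega_w$. Siblings share the vertex $z$, so by induction $\mathcal F_j(w)$ covers $V_w$ and has a connected intersection graph. In particular, $\Phi_j(w)\ge\Phi_0(w)$.

For internal $w$, (7) shows that $\mathcal F_J(w)$ is an $r_w$-web of $V_w$. Hence $e_w\le\Phi_J(w)-\Phi_0(w)$.

The family $\mathcal F_{j+J}(u)$ arises from $\mathcal F_j(u)$ by replacing $V_w$ with $\mathcal F_J(w)$ for each node $w$ exactly $j$ levels below $u$. So the excesses of the internal nodes at that level sum to at most $\Phi_{j+J}(u)-\Phi_j(u)$. Summing over $j$ telescopes:
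$$\sum_we_w\le J\kappa\,\omega_u.$$

Next, $|V_w|\le\omega_w$ gives
$$\sum_w\frac{|V_w|}{\log^2|V_w|}\le\sum_\ell|V_\ell|\sum_{w\text{ above }\ell}\frac1{\log^2|V_w|}=O(\omega_u).$$
The inner sums are bounded because, by (6), the node $j$ levels above the parent of $\ell$ has size at least $(4/3)^jL^9/2$.

Together these bounds give $\sum_w\Delta_w=O(J\omega_u/L)=O(\omega_u/\sqrt L)$. A split at $w$ increases the total size by $O(\Delta_w)$. Thus $\omega_u-|V_u|=O(\omega_u/\sqrt L)$, which proves the second assertion. □

Each $v\in S$ follows a path from the root to a leaf, moving at each split to the child whose part contains it. Say that $v$ *survives* if it lies in no set $V_w^\dagger$ for $w$ on this path. Let $S_u\subseteq V_u$ be the set of survivors whose paths pass through $u$. By Lemmas 3 and 4,
$$\mathrm{val}(S_{\mathrm{root}})\ge\mathrm{val}(S)-O(|S|/\sqrt L).\tag{8}$$

Let $Y_u$ be the intersection of $X(R_u)$ with the masks of $u$ and all its ancestors. By property 3, the sets $Y_c$ of the children $c$ of $u$ are disjoint subsets of $Y_u$. By property 4 and induction,
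$$N(v,\kappa)\subseteq Y_u\qquad\text{for all }v\in S_u.\tag{9}$$

The set $Y_u$ may involve too many masks to be a territory. Let $Y'_u\supseteq Y_u$ be the territory obtained by keeping only the masks fewer than $J$ levels above $u$, including $Z_u$.

**Lemma 5.** *Suppose $S_u\ne\emptyset$. If $F$ is connected, contains $T_u$, and has at most $\omega_u$ vertices, then $\mathrm{val}(F,Y'_u)=\mathrm{val}(F,Y_u)$.*

*Proof.* Take $v\in S_u$. The connected sets $V_u$ and $F$ share a terminal. So the home of any client covered by $F$ is within distance $\kappa(|V_u|+\omega_u)\le3\kappa|V_u|$ of $v$.

Each omitted mask, other than the root's mask $X$, was created by a split at a node $w$ more than $J$ levels above $u$. As $v$ survives, this mask contains $N(v,r_w)$. By (7), it contains all these homes. □

### 4.6 The dynamic programming algorithm

The algorithm maintains a *pool* of connected subsets of $X$. We first describe its initial members, the *seeds*.

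Let $T\subseteq X$ with $1\le|T|\le5$, and fix one vertex of $T$. There are $O(L^{20})$ clients within Euclidean distance $2L^9$ of it. A *pattern* for $T$ is a tree with at most $L^9$ nodes, in which each node is labeled by a set of these clients and each vertex of $T$ is pinned to a different node. There are $2^{L^{O(1)}}$ patterns for $T$.

A *realization* maps the nodes to $X$ so that adjacent nodes go to equal or adjacent vertices of $G$, pinned nodes go to their vertices, and the image of each node covers its label. A realization can be found in polynomial time, if one exists, by computing the possible images of each node from the leaves upward. Its image is connected.

> **Algorithm 1.**
>
> 1. For each $T$ and each realizable pattern for $T$, put the image of one realization into the pool.
> 2. Perform $\lceil3\log n\rceil$ rounds. In each round consider every triple $(T,j,Y)$, where $1\le|T|\le5$, $1\le j\le2n$, and $Y$ is a territory. Among the unions of at most ten sets present at the start of the round, consider those that are connected, contain $T$, and have at most $j$ vertices. If there are any, add one that maximizes $\mathrm{val}(\cdot,Y)$.
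> 3. Reduce each set in the pool to at most $k$ vertices by repeatedly deleting a leaf of a spanning tree. Return a resulting set of largest value.

The number of triples and the size of the pool are $2^{L^{O(1)}}n^{O(1)}$. The running time is bounded by a fixed polynomial in this quantity, so by (1) it is $2^{\mathrm{poly}(1/\eta)}n^{O(1)}$.

**Lemma 6.** *If $u$ has height $h$, then after $h$ rounds the pool contains a connected set $F_u\supseteq T_u$ with $|F_u|\le\omega_u$ and $\mathrm{val}(F_u,Y_u)\ge\mathrm{val}(S_u)$.*

*Proof.* Let $u$ be a leaf. Label each vertex of a spanning tree of $G[V_u]$ by the clients it covers, and pin the terminals. This is a realizable pattern. Its seed contains $T_u$, has at most $|V_u|$ vertices, and covers every client covered by $S_u$. By (9), the homes of these clients lie in $Y_u$.

Let $u$ be internal, and let $F$ be the union of the sets $F_c$ given by induction for its children. All of them contain $z$, so $F$ is connected. It contains $T_u$ and has at most $\sum_c\omega_c=\omega_u$ vertices. The sets $Y_c$ are disjoint subsets of $Y_u$, so
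$$\mathrm{val}(F,Y_u)\ge\sum_c\mathrm{val}(F_c,Y_c)\ge\sum_c\mathrm{val}(S_c)\ge\mathrm{val}(S_u).$$

In round $h$, the set $F$ is a candidate for the triple $(T_u,\omega_u,Y'_u)$. Let $F_u$ be the set chosen for this triple. If $S_u$ is empty, we are done. Otherwise Lemma 5 gives
$$\mathrm{val}(F_u,Y_u)=\mathrm{val}(F_u,Y'_u)\ge\mathrm{val}(F,Y'_u)\ge\mathrm{val}(F,Y_u)\ge\mathrm{val}(S_u).\qquad\square$$

Apply Lemma 6 at the root. By Lemma 4 and (8), the pool contains a connected set with at most $|S|+O(|S|/\sqrt L)$ vertices and value at least $\mathrm{val}(S)-O(|S|/\sqrt L)$.

Since $|S|\le k$, Step 3 deletes $O(|S|/\sqrt L)$ vertices from this set, and each deletion loses $O(1)$ value. By (2) and $\mathcal A(S)\le\pi|S|$, the output is feasible and has area at least
$$\mathcal A(S)-O(|S|/\sqrt L)\ge\mathcal A(S)-\eta|S|.$$
The algorithm does not depend on $S$, so this holds for every feasible $S$. Theorem 2 follows. □

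## 5 Proof of Theorem 3: efficient PTAS without resource augmentation

It remains to find a near-optimal solution whose size is bounded in terms of its area.

**Lemma 7.** *For every integer $p\ge1$ there is a feasible set $S$ with $\mathcal A(S)\ge(1-1/p)\mathbf{OPT}$ and $|S|\le24p^2\,\mathbf{OPT}$.*

*Proof.* Let $S^*$ be optimal. Partition the plane into square cells of side $1/2$, and suppose that $j$ cells contain a point of $S^*$. Each of these cells is entirely covered, so $j\le4\,\mathbf{OPT}$. The points in one cell form a clique of $G$.

Choose $j-1$ edges of $G[S^*]$ that form a spanning tree on the occupied cells, and put their ends in $S$. Divide each cell into $4p^2$ squares of side $1/(4p)$, and put in $S$ one point of $S^*$ from each occupied square. Then $S\subseteq S^*$ is connected, and
$$|S|\le(4p^2+2)j\le24p^2\,\mathbf{OPT}.$$

Every point of $S^*$ is within Euclidean distance $1/(2p)$ of $S$. By Lemma 1, $\mathbf{OPT}\le(1+\frac1{2p})^2\mathcal A(S)$. Hence $\mathcal A(S)\ge(1-1/p)\mathbf{OPT}$. □

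Take $p=\lceil2/\varepsilon\rceil$, and run the algorithm of Theorem 2 with $\eta=1/(24p^3)$. Comparing its output $F$ with the set $S$ of Lemma 7 gives
$$\mathcal A(F)\ge\mathcal A(S)-\eta|S|\ge(1-2/p)\mathbf{OPT}\ge(1-\varepsilon)\mathbf{OPT}.$$
The set $F$ is connected and consists of at most $k$ input disks. The running time is $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$. This proves Theorem 3. □

**Remark.** The proof uses the fact that the objective is area. In Step 4 of Lemma 3, the value near a path is bounded by a constant times its length. In Step 3 of Algorithm 1, deleting a disk loses only a constant value. We make no claim for arbitrary weighted client sets, where both bounds can fail.
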